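# Minimum range approach to underdetermined mixtures of bounded sources: The exact limits of discriminacy

Claude

*Autonomous unpublished manuscript*

**Abstract**

A blind source separation criterion is discriminant if all its local maxima are acceptable solutions. Vrins and Pham proved this property for the minimum range criterion when $P\le K$ outputs are drawn from $K$ mixtures of $K$ bounded sources. We determine how far it extends to $M>K$ sources, for real noiseless mixtures and exact ranges. A solution is now acceptable if each output contains a minimal set of sources, one of which is absent from the other outputs. For $P=K$, this means that $K$ mixing columns are identified exactly. We classify all mixing matrices and all $P$ for which discriminacy holds for generic source ranges. In every other case there is a strict spurious maximum for an open set of ranges and variances. For columns in general position and $P\ge3$, one additional source is allowed and two are not. For structured matrices without parallel columns, the sharp limit is $2K-1$ sources if $P=K\ge3$, and $\lfloor 3(K+1)/2\rfloor$ sources if $4\le P<K$ and the matrix is indecomposable.

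*Keywords:* Blind partial source separation; Underdetermined mixtures; Range; Local maxima; Discriminant contrast function; Matroid minors

## 1. Introduction

Blind source separation (BSS) seeks to undo an unknown mixing of independent signals. We consider the model $\mathbf X=\mathbf{AS}$, where $S_1,\dots,S_M$ are independent, bounded, non-constant sources and $\mathbf A=[a_1,\dots,a_M]$ is a real $K\times M$ matrix of rank $K$. The outputs are $\mathbf Y=\mathbf{BX}$, where $\mathbf B$ has $P\le K$ linearly independent rows $b_i$. The minimum range approach [11,12] maximizes

$$C(\mathbf B)=\frac12\log\det(\mathbf B\boldsymbol\Sigma\mathbf B^{\mathrm T})-\sum_{i=1}^P\log R(b_i\mathbf X),\tag{1}$$

where $\boldsymbol\Sigma$ is the covariance matrix of $\mathbf X$ and $R$ denotes the range.

For $M=K$, Vrins and Pham [15] proved that $C$ is *discriminant*: at every local maximum the outputs are proportional to distinct sources. Any additional interferer, however, makes $M>K$. We ask how many sources, and which mixing matrices, their theorem can accommodate.

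When $M>K$, a linear output cannot in general cancel all sources but one. We therefore call $\mathbf B$ *separating* if, for each $i$,

* no non-zero output $b\mathbf X$ contains only a proper subset of the sources present in $Y_i$, and
* $Y_i$ has a *private* source, that is, one present in $Y_i$ and in no other component of $\mathbf Y$.

Otherwise $\mathbf B$ is *mixing*. For $M=K$, the separating matrices are exactly the solutions of [15]. For $P=K$ and any $M$, they are those for which $\mathbf B^{-1}$ consists of $K$ columns of $\mathbf A$, up to scale.

This paper finds all pairs $(\mathbf A,P)$ for which, for generic source ranges, every local maximum of $C$ is separating (Theorem 2). For $P\ge3$, the answer is given by three nested families of graphs. For columns in general position and $P\ge3$, it reduces to $M\le K+1$. The passage from complete to partial separation, which is the subject of [15], can also fail: some mixtures are discriminant for $P=K$ but not for $P=K-1$.

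Section 2 reviews earlier work. Section 3 describes the local maxima and shows that two additional sources can spoil even the global maximum. Section 4 gives the classification. The proofs are in the Appendix.

## 2. Existing results on discriminacy and on graph cuts

Discriminacy was obtained for kurtosis-based deflation by Delfosse and Loubaton [5], and for range-based deflation by Vrins et al. [14]. The simultaneous range criterion was treated in [13,15]. Jin [7] recently proved the analogous property for the entrywise $\ell_4$ norm on the orthogonal group, whereas the entropy criterion can have mixing optima [16]. These results concern square problems. Underdetermined mixtures have been approached by cumulant tensor decompositions [4] and by bounded component analysis [3], but we know of no earlier discriminacy theorem for (1) with $M>K$.

The closest combinatorial work is by Naves and Shepherd [9]. They show that a weighted 2-connected outerplanar graph has a Gomory–Hu tree that is a subgraph. In our setting, this gives the existence of one separating local maximum for such graphs when $P=K$ and the ranges are generic. Discriminacy concerns all local maxima and leads to different classes. For instance, the complete graph $\mathsf K_4$ is allowed in their characterization and excluded from ours.

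Three known ideas enter our positive results. They are Duffin's sign property of series–parallel networks [6], Mehlhorn's use of Voronoi cells to find a minimum spanning tree [8], and the classical duality between outerplanar graphs and trees (see [1] for a recent use with zonotopes). The matroid theorems used in the negative results are stated in the Appendix.

## 3. Local and global maxima of the range criterion in underdetermined mixtures

Let $r_j$ and $\sigma_j^2$ be the range and the variance of $S_j$. By independence,

$$R(b\mathbf X)=N(b)\doteq\sum_{j=1}^M r_j|ba_j|,\qquad \boldsymbol\Sigma=\sum_{j=1}^M\sigma_j^2a_ja_j^{\mathrm T}.\tag{2}$$

All positive values with $\sigma_j\le r_j/2$ occur, and a common factor on the $\sigma_j$ only shifts $C$. We may thus regard $(r,\sigma)$ as arbitrary positive parameters. In constructions we also use *admissible* parameters: some entries may vanish, provided that $N$ remains a norm and $\boldsymbol\Sigma$ remains positive definite.

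The *support* of a row $b$ is $\{j:ba_j\ne0\}$. A non-zero row is *elementary* if its support is minimal, or equivalently if the columns that it annihilates span a hyperplane. Elementary rows with nested supports are proportional, so there are finitely many up to scale. The first condition for a separating matrix says that its rows are elementary.

Let $v_i$ be the $i$th column of $\boldsymbol\Sigma\mathbf B^{\mathrm T}(\mathbf B\boldsymbol\Sigma\mathbf B^{\mathrm T})^{-1}$, so that $b_lv_i=\delta_{li}$. We call $\mathbf B$ *sharp* if, for each $i$,

$$N(b)>N(b_i)\,|bv_i|\quad\text{whenever $b$ is not a multiple of $b_i$.}\tag{3}$$

Equivalently, $b_i$ is the only minimizer of $N$ on $\{b:bv_i=1\}$. For $P=K$, the $v_i$ are the columns of $\mathbf B^{-1}$, and (3) is a strict form of the condition defining an Auerbach basis. In that case $S_j$ is private to row $i$ exactly when $a_j$ is a non-zero multiple of $v_i$.

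**Lemma 1** (*Local maxima and sharp matrices*).

(a) *For admissible parameters, it suffices to check (3) on elementary rows. A sharp matrix has elementary rows and is a local maximum point of $C$, strict up to row scaling.*

(b) *A matrix that is sharp for some admissible parameters is sharp for all sufficiently close positive parameters.*

(c) *There is a finite union of hyperplanes, depending only on $\mathbf A$, such that for every positive $r$ outside it and every positive $\sigma$, all local maximum points of $C$ are sharp.*

Ranges outside these hyperplanes are called *generic*. The pair $(\mathbf A,P)$ is *discriminant* if, for all generic ranges and all variances, every local maximum point of $C$ is separating. A *trap* is a mixing matrix that is sharp for some positive parameters.

Lemma 1 gives a dichotomy. Either $(\mathbf A,P)$ is discriminant, or it has a trap, which is then a strict mixing local maximum for a non-empty open set of parameters.

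**Remark 1.** Some ranges must be excluded once $M>K$. Take the columns $e_1,e_2,e_1+e_2$ in $\mathbb R^2$, with unit ranges. For the rows $(1+s,-1+s)$ and $(1+t,1-t)$ with $s,t$ small, $C$ equals $\log(1-st)-\log(1+|s|)$ plus a constant. So $s=t=0$ is a non-strict local maximum whose second row is not elementary.

Replacing $\mathbf A$ by $\mathbf{TAD}$, with $\mathbf T$ invertible and $\mathbf D$ invertible diagonal, does not affect the existence of a trap. Neither does removing zero columns or merging parallel ones.

For $a_e\ne0$, the *contraction* $\mathbf A/e$ consists of the images of the other columns in $\mathbb R^K/\mathbb Ra_e$. Its demixing rows are the $b$ with $ba_e=0$. Giving $S_e$ a large range leads to the next lemma.

**Lemma 2** (*Lifting of traps*). *If $(\mathbf A/e,P)$ has a trap, so does $(\mathbf A,P)$. If $(\mathbf A/e,K-1)$ has a trap, so does $(\mathbf A,K)$.*

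We say that $\mathbf A$ is in *general position* if any $K$ of its columns are independent.

**Theorem 1** (*Loss of the contrast property*). *Let $\mathbf A$ be in general position, with $P=K\ge3$ and $M\ge K+2$. For a non-empty open set of generic ranges, every global maximum point $\mathbf B$ of $C$ is mixing. More precisely, at most $\lfloor K/2\rfloor+1$ columns of $\mathbf B^{-1}$ are parallel to columns of $\mathbf A$.*

## 4. Classification of the discriminant mixtures

Let $G$ be a connected graph on $K+1$ vertices. We say that $\mathbf A$ is *of type $G$* if there are affinely independent points $p_u\in\mathbb R^K$, one for each vertex, such that the columns of $\mathbf A$ are non-zero multiples of the vectors $p_u-p_{u'}$, one for each edge $uu'$. The sources then correspond to the edges.

A *series–parallel network* is obtained from a cycle of two edges by repeatedly subdividing or doubling an edge. A *dissected polygon* is a convex polygon with a possibly empty set of non-crossing chords. These are the simple 2-connected outerplanar graphs, and they are series–parallel. A chord is *short* if it cuts off exactly two sides of the polygon. Otherwise it is *long*, and leaves at least three sides in each part.

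We begin with the positive results.

**Lemma 3.** *If $\mathbf A$ is of series–parallel type and $P=3$, every sharp matrix is separating.*

**Lemma 4.** *Let $\mathbf A$ be of the type of a dissected polygon, and fix positive parameters. For $P=K$, there is at most one sharp matrix up to order and scale of the rows, and it is separating. If all chords are short, sharp matrices are separating for every $P$.*

The negative results rest on three examples. The first is a five-column family. The other two are of types $\mathsf K_4$ and $\mathsf K_{2,3}$.

**Lemma 5** (*Three obstructions*). *The following square matrices are sharp.*

(a) *The identity of order $3$, for the columns*
$$e_3,\quad e_1-e_3,\quad e_2-e_3,\quad e_1-e_2,\quad \theta e_1+(1-\theta)e_2$$
*with respective ranges $1,\theta,1-\theta,\delta,1+\delta$, where $0<\theta<1$ and $\delta=\theta(1-\theta)$.*

(b) *The identity of order $3$, for the columns $e_k\pm e_l$ $(k<l)$ with unit ranges.*

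(c) *The matrix with rows $(1,1,1,1)$, $(1,1,-1,-1)$, $(1,-1,1,-1)$, $(1,-1,-1,1)$, for the columns $e_1\pm e_m$ $(m=2,3,4)$ with unit ranges.*

Finding one of these inside $\mathbf A$ does not immediately give a trap, because the false columns of $\mathbf B^{-1}$ might be other columns of $\mathbf A$. The next lemma overcomes this. Here a *minor* is obtained by deleting and contracting columns, and $U_{2,4}$ denotes four pairwise non-parallel vectors in a plane. The matrix $\mathbf A$ is *indecomposable* if its columns cannot be split into two non-empty groups spanning complementary subspaces.

**Lemma 6.** *Let $\mathbf A$ be indecomposable. If it has a $U_{2,4}$ or a $\mathsf K_4$ minor, then $(\mathbf A,P)$ has a trap for $3\le P\le K$. If it has a $\mathsf K_{2,3}$ minor, then $(\mathbf A,P)$ has a trap for $4\le P\le K$.*

A last obstruction is specific to partial separation.

**Lemma 7.** *If $\mathbf A$ is of the type of a dissected polygon with a long chord, then $(\mathbf A,P)$ has a trap for $4\le P<K$.*

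Together these lemmas give the main result.

**Theorem 2** (*Exact limits of discriminacy*). *Let $\mathbf A$ be indecomposable, without zero or parallel columns, and let $1\le P\le K$. Then $(\mathbf A,P)$ is discriminant if and only if one of the following holds:*

1. *$P\le2$;*
2. *$P=3$ and $\mathbf A$ is of series–parallel type;*
3. *$4\le P=K$ and $\mathbf A$ is of the type of a dissected polygon;*
4. *$4\le P<K$ and $\mathbf A$ is of the type of a dissected polygon whose chords are all short.*

*In every other case, $C$ has a mixing local maximum, strict up to row scaling, for a non-empty open set of ranges and variances.*

**Remark 2.** This also settles the decomposable case. In suitable coordinates $\mathbf A$ and $\boldsymbol\Sigma$ are block diagonal, and each elementary row lies in one block. A matrix with elementary rows is sharp, or separating, exactly when each of its blocks is. Each block has sharp matrices of every possible size, namely its global maxima for generic ranges. Hence $(\mathbf A,P)$ is discriminant if and only if every block is discriminant for each number of outputs that it can receive.

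**Corollary 1** (*One additional source*). *Let $\mathbf A$ be in general position, with $M>K$ and $3\le P\le K$. Then $(\mathbf A,P)$ is discriminant if and only if $M=K+1$. If moreover $P=K$ and $M=K+1$, then for generic ranges $C$ has exactly one local maximum point up to order and scale of the rows, and it identifies $K$ columns of $\mathbf A$.*

The additional source need not be weak.

**Corollary 2** (*Largest number of sources*). *Let $\mathbf A$ be as in Theorem 2, with $(\mathbf A,P)$ discriminant. Then $M\le2K-1$ if $P=3$ or $P=K\ge3$, and $M\le\lfloor3(K+1)/2\rfloor$ if $4\le P<K$. Both bounds are attained.*

**Remark 3.** Both bounds require indecomposability. The abstract states this hypothesis only with the second bound, and its claim about $2K-1$ must be read with the same restriction: a block of rank two is discriminant with any number of sources.

As an illustration, consider $K$ sensors in a row, each with a source of its own, where each adjacent pair also shares one source with arbitrary non-zero gains. This mixture has $2K-1$ sources, and its type is a polygon triangulated from one vertex. It is discriminant for $P\le3$ and for $P=K$. For $K\ge5$ it has a long chord, and therefore a trap for every $P$ between $4$ and $K-1$.

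## 5. Conclusion

For generic source ranges, the discriminacy of the minimum range criterion extends to some underdetermined mixtures, and Theorem 2 with Remark 2 lists all of them. For columns in general position and at least three outputs, exactly one additional source is allowed. Indecomposable structured mixtures allow more, and their complete separation can be discriminant when their partial separation is not.

The analysis uses exact ranges. The negative results give open sets of parameters with mixing maxima, but do not estimate how often a particular algorithm reaches them.

## Appendix

**Proof of Lemma 1.** Let $\mathscr P=\{b:N(b)\le1\}$. Every vertex of this polytope is elementary. Indeed, suppose that $N(b)=1$ and that $b'\ne0$ has a strictly smaller support. Then $N(b+tb')$ is affine for small $t$, so the points $(b+tb')/N(b+tb')$ form a segment with $b$ in its interior.

Normalize $N(b_i)=1$ and put $\Phi(\mathbf B)=\det(\mathbf B\boldsymbol\Sigma\mathbf B^{\mathrm T})^{1/2}$. By homogeneity, local and global maxima of $C$ correspond to the positive ones of $\Phi$ on $\mathscr P^P$. In particular, a global maximum exists.

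Use the inner product $b\boldsymbol\Sigma b'^{\mathrm T}$, and let $\pi_i$ project orthogonally to the rows other than $b_i$. As a function of row $i$, $\Phi$ is proportional to $\|\pi_ib\|$, and is therefore convex. The differential of $\log\Phi$ with respect to that row is

$$b\longmapsto bv_i=\langle\pi_ib,\pi_ib_i\rangle/\|\pi_ib_i\|^2.\tag{4}$$

(a) Condition (3) says that $b_i$ is the only maximizer of $bv_i$ on $\mathscr P$. This can be checked on the vertices, and it makes $b_i$ a vertex. It also gives $(b-b_i)v_i\le-\gamma\|b-b_i\|$ on $\mathscr P$ for some $\gamma>0$. A first order expansion of $\log\Phi$ shows that $\mathbf B$ is a strict local maximum point on $\mathscr P^P$.

(b) By (a), sharpness is a finite system of strict inequalities that are continuous in the parameters.

(c) A *tie* consists of two distinct vertices $b,b'$ of $\mathscr P$ and a subspace $L$ spanned by elementary rows, with $b\notin L$ and $b'-b\in L$. Write $b=\beta/N(\beta)$ and $b'=\beta'/N(\beta')$, where $\beta,\beta'$ belong to a fixed finite set of representatives of the elementary rows, with both signs. They are not proportional, since $b'=-b$ would put $b$ in $L$.

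There is only one $\lambda$ with $\beta'-\lambda\beta\in L$, and the tie forces $N(\beta')=\lambda N(\beta)$. This linear equation in $r$ is non-trivial because the two supports are incomparable. Hence there are no ties outside finitely many hyperplanes.

Assume there are no ties, and let $\mathbf B$ be a local maximum point. Let $F_i$ be the face of $\mathscr P$ containing $b_i$ in its relative interior. Choose convex, relatively open neighborhoods of the $b_i$ in the $F_i$, on whose product $\Phi\le\Phi(\mathbf B)$. A convex function attaining its maximum on a relatively open convex set is constant there. Applying this one row at a time shows that $\Phi$ is constant on the product. Since $\Phi^2$ is a polynomial, $\Phi$ is a positive constant on $F_1\times\dots\times F_P$.

Suppose that some $F_i$ has two vertices $b,b'$, and fix the other rows at vertices of their faces. The corresponding $\|\pi_i(\cdot)\|$ is constant and positive on $[b,b']$. Thus $\pi_ib=\pi_ib'\ne0$, which is a tie. So every $b_i$ is a vertex.

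Finally, suppose that a vertex $b'\ne b_i$ satisfies $b'v_i\ge1$. By (4), $\langle\pi_i(b'-b_i),\pi_ib_i\rangle\ge0$. Also $\pi_i(b'-b_i)\ne0$, as there are no ties. Then $\Phi$ increases strictly along $[b_i,b']$, a contradiction. Hence $\mathbf B$ is sharp. □

**Proof of Lemma 2.** Let $H=\{b:ba_e=0\}$. Keep the parameters of the trap and put $\sigma_e=1$. On $H$, the norm $N$, the covariance form and the functionals $bv_i$ are those of $\mathbf A/e$, so (3) holds there. For each of the finitely many elementary rows outside $H$, it holds once $r_e$ is large. A row without a private source still has none. This proves the first assertion.

For the second, append a row $b_K$ minimizing $\sum_{j\ne e}r_j|ba_j|$ subject to $ba_e=1$. The minimizers do not depend on $r_e$, and are the rescaled maximizers of $ba_e$ on $\mathscr P$. If there are several, two distinct elementary rows with $ba_e=1$ have equal cost. This is a non-trivial linear equation in $(r_j)_{j\ne e}$, so by Lemma 1(b) we may perturb the ranges to make $b_K$ unique.

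The enlarged matrix has $v_K=a_e$, so its last row satisfies (3). For $i<K$, the restriction of $bv_i$ to $H$ is the $i$th coordinate in the basis $b_1,\dots,b_{K-1}$, as it is for $\mathbf A/e$. Taking $r_e$ large gives (3) as before. Appending a row cannot give an old row a private source. □

**Proof of Theorem 1.** Suppose first that $M=K+2$. The row space of $\mathbf A$ has the form $\{w:\sum_jw_jc_j=0\}$ with $c_j\in\mathbb R^2$. By general position, each non-zero $w$ in it has at least three non-zero entries. Hence the $c_j$ are pairwise linearly independent.

Take generic ranges $r_j$ close to the Euclidean lengths $\|c_j\|$. The points $\pm u_j$, where $u_j=c_j/r_j$, are then all vertices of a convex polygon. The lines $\mathbb Ru_j$ put the $K+2$ indices in a cyclic order.

Let $\mathbf B$ be a global maximum point. It is sharp by Lemma 1. Suppose that $S_j$ is private to row $i$, and scale this row so that $r_jb_ia_j=1$. By (3), the numbers $t_m=-r_mb_ia_m$ minimize

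$$\sum_{m\ne j}|t_m|\quad\text{subject to}\quad u_j=\sum_{m\ne j}t_mu_m.$$

The ray through $u_j$ leaves the polygon with vertices $\pm u_m$, $m\ne j$, through the interior of the side joining the two neighbors of $u_j$. The minimizer therefore uses exactly these two neighbors. Both occur in row $i$, so they are not private to another row. They are not private to row $i$ either, as their columns are not parallel to $a_j$.

Thus no two private sources are adjacent in the cyclic order. There are at most $\lfloor(K+2)/2\rfloor<K$ of them.

For $M>K+2$, apply this to a submatrix $\mathbf A'$ of $K+2$ columns, and extend its ranges by zeros to a vector $r^0$. Let $\mathbf B$ be a global maximum point for $r^0$. Each of its rows annihilates $K-1$ columns of $\mathbf A'$. By general position, no row annihilates a column outside $\mathbf A'$, so no such column is private. The bound therefore holds for $\mathbf A$.

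Up to scale, there are finitely many invertible matrices with elementary rows. They include all global maximum points for $r^0$ and for generic $r$. Those that are not optimal for $r^0$ remain non-optimal nearby. So for generic positive $r$ near $r^0$, every global maximum point is also one for $r^0$. □

In the proofs of Lemmas 3, 4 and 7, the columns are scaled to equal $p_u-p_{u'}$. A row $b$ is then a function $u\mapsto bp_u$ on the vertices, modulo constants. Up to scale, the elementary rows are the indicators of vertex sets that are connected and have connected complement. Their supports are the *bonds* (minimal edge cuts), and the *bond vectors* $b\mathbf A$ have entries $0,\pm1$.

**Proof of Lemma 3.** For two edges $e,f$ of a series–parallel network, the product $w_ew_f$ is the same for all bond vectors $w$ containing both. This is the dual form of Duffin's property [6], and follows by induction. A two-edge cycle has only one bond. Doubling an edge repeats a coordinate. If $g$ is subdivided into consistently oriented edges $g_1,g_2$, then $\{g_1,g_2\}$ is the only bond containing both. Every other bond vector is an old one, with the entry of $g$ placed on $g_1$ or on $g_2$.

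Let $\mathbf B$ be sharp, with rows scaled to give bond vectors with supports $I_1,I_2,I_3$. By the above, we can choose the signs of rows 2 and 3 so that their bond vectors agree with that of row 1 on $I_1\cap I_2$ and $I_1\cap I_3$. Write $r(I)=\sum_{j\in I}r_j$. For $l=2,3$ we have $(b_l-b_1)v_l=1$, so (3) gives

$$0<N(b_l-b_1)-N(b_l)=r(I_1)-2r(I_1\cap I_l).$$

Each of $I_2,I_3$ thus covers less than half the weight of $I_1$, and row 1 has a private source. The same argument applies to the other rows. □

**Proof of Lemma 4.** Orient the $K+1$ sides cyclically. The entries of $b\mathbf A$ on the sides, called the *side coordinates* of $b$, form an arbitrary vector of sum zero and determine $b$.

A connected vertex set with connected complement is an arc of the polygon, since otherwise two disjoint paths would cross. The elementary rows are therefore the multiples of the rows $b_{st}$ with side coordinates $e_s-e_t$, where $s,t$ are distinct sides.

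Let $\mathscr D$ be the dual tree. It has a node for each inner face, a leaf for each side, and an edge of length $r_j$ across each edge $j$ of the graph. The support of $b_{st}$ is the path from leaf $s$ to leaf $t$, and $N(b_{st})$ is its length $d(s,t)$.

The rows of a sharp matrix are independent, so the corresponding pairs $st$ form a forest on the set of sides. Let $\mathscr T$ be a component with at least one edge, and let $T$ be its set of sides. If $s,t\in T$ and $st\notin\mathscr T$, then $b_{st}$ is the signed sum of the rows on the path from $s$ to $t$ in $\mathscr T$. By (3), each pair on that path is strictly shorter than $st$. It follows that $\mathscr T$ is the unique minimum spanning tree of $(T,d)$. It also follows that $\mathscr T$ contains any shortest pair across any bipartition of $T$.

Assign each node of $\mathscr D$ to its nearest leaf in $T$, breaking ties by a fixed order. The resulting cells are subtrees, each containing one leaf of $T$. So exactly $|T|-1$ *border edges* join different cells.

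Let the border edge $e$ join the cells of $s$ and $t$. Since $s$ and $t$ are nearest to the two ends of $e$, the pair $st$ is a shortest pair of $T$ separated by $e$. Hence $st\in\mathscr T$. The path from $s$ to $t$ contains no other border edge. The map $e\mapsto st$ is thus injective, and by counting it is onto the edges of $\mathscr T$. Consequently each row of $\mathscr T$ contains a source $e$ that occurs in no other row of $\mathscr T$.

For $P=K$, the forest is a single spanning tree. This proves both uniqueness and separation.

Now let all chords be short, and suppose that the border edge $e$ of the row $st$ also occurs in a row of another component. Each part of $\mathscr D-e$ then contains a leaf of each of the two components. So $e$ is a chord, and one part has exactly two leaves. Only one of them, say $s$, belongs to $T$. Every row containing the source $s$ therefore belongs to $\mathscr T$ and contains $e$, so it is the row $st$. Thus $s$ is private to this row. □

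**Proof of Lemma 5.** (a) Here

$$N(x,y,z)=|z|+\theta|x-z|+(1-\theta)|y-z|+\delta|x-y|+(1+\delta)|\theta x+(1-\theta)y|.$$

Put $\kappa=1-\theta-\delta\theta$, so that $0<\kappa<1-\theta$ and $|\kappa-\theta|<1$. For small $(y,z)\ne0$,

$$N(1,y,z)-N(1,0,0)=|z|+(\kappa-\theta)z+(1-\theta)|y-z|+\kappa(y-z)>0.$$

The second row is treated by exchanging $\theta$ and $1-\theta$. For small $(x,y)\ne0$, with $t=\theta x+(1-\theta)y$,

$$N(x,y,1)-N(0,0,1)=\delta|x-y|+(1+\delta)|t|-t>0.$$

By convexity, each of these strict local minima is the unique minimum on its affine plane.

(b) Unless $y=z=0$,
$$N(1,y,z)=2\max(1,|y|)+2\max(1,|z|)+2\max(|y|,|z|)>4=N(1,0,0).$$
The other rows are symmetric.

(c) For each listed row $h$, we have $N(h)=6$ and $v=h^{\mathrm T}/4$. For $b=(x_1,\dots,x_4)$,

$$6|bv|\le\frac32\sum_{m=1}^4|x_m|=2\sum_{m=2}^4\Big(\frac{|x_1|}4+\frac{3|x_m|}4\Big)\le2\sum_{m=2}^4\max(|x_1|,|x_m|)=N(b).$$

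Equality throughout forces $b$ to be a multiple of $h$. □

We use the following standard facts; see [10] for (F1)–(F4) and [2] for (F5). The matroid of $\mathbf A$ is connected exactly when $\mathbf A$ is indecomposable.

* **(F1)** A minor of rank $k$ can be obtained by contracting $K-k$ independent columns and then deleting columns without lowering the rank.
* **(F2)** (Brylawski, Seymour.) A connected minor of a connected matroid can be reached by single deletions and contractions through connected matroids.
* **(F3)** (Brylawski–Lucas.) A real matrix of full row rank whose matroid is the cycle matroid of a connected loopless graph $G$ is of type $G$.
* **(F4)** Cycle matroids of graphs have no $U_{2,4}$ minor. A connected matroid with at least two elements and no $U_{2,4}$ or $\mathsf K_4$ minor is the cycle matroid of a series–parallel network (Brylawski).
* **(F5)** A simple 2-connected graph with no $\mathsf K_4$ or $\mathsf K_{2,3}$ minor is outerplanar, and hence a dissected polygon.

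**Proof of Lemma 6.** Suppose that a contraction $\mathbf A'$ of rank $k$ has a trap with $k$ rows. Apply the second assertion of Lemma 2 $P-k$ times, and then the first $K-P$ times. This gives a trap for $(\mathbf A,P)$ whenever $k\le P\le K$. It is thus enough to find such an $\mathbf A'$ of rank 3, or of rank at most 4 for the last assertion.

Lemma 1(b) gives the following closure principle.

> $(*)$ Suppose that $\mathbf A'$ has rank $k$ and no trap with $k$ rows. If a square matrix $\mathbf B$ is sharp for a spanning subset of its columns, then every column of $\mathbf B^{-1}$ is parallel to a column of $\mathbf A'$.

*Case 1: $\mathbf A$ has no $U_{2,4}$ minor.* If it has a $\mathsf K_4$ minor, then by (F1) and (F3) some contraction of rank 3 contains the columns of Lemma 5(b), up to scale and a change of basis. If this contraction had no trap, $(*)$ would give it the directions $e_1$ and $e_2$. Together with $e_1\pm e_2$, they form a $U_{2,4}$, a contradiction.

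If $\mathbf A$ has a $\mathsf K_{2,3}$ minor, some contraction of rank 4 likewise contains the columns of Lemma 5(c). Without a trap, it would also contain the direction $h=(1,1,-1,-1)^{\mathrm T}$. Contract $e_1+e_3$ and $e_1+e_4$. The images of $e_1\pm e_2$, $e_1-e_3$ and $h$ are $e_1\pm e_2$, $2e_1$ and $3e_1+e_2$. These again form a $U_{2,4}$.

*Case 2: $\mathbf A$ has a $U_{2,4}$ minor and $K\ge3$.* By (F2), it has a connected minor of rank 3 that still has a $U_{2,4}$ minor. By (F1), this is a spanning subset of a contraction $\mathbf A'$ of rank 3. Let $E$ be the finite set of points of the real projective plane defined by the non-zero columns of $\mathbf A'$. Then $E$ is not of the type of any graph. By connectedness of the spanning subset, every line misses at least two points of $E$. Suppose that $(\mathbf A',3)$ has no trap.

If no three points of $E$ are collinear, then $|E|\ge5$, since four such points represent a cycle. Theorem 1 and Lemma 1(c) then give a trap. We may therefore choose a line $\ell$ containing the largest number of points of $E$, this number being at least three. Take $\ell$ as the line at infinity, and put $F=E\setminus\ell$.

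Let $y$ be an extreme point of the convex hull of $F$, let $x\in F\setminus\{y\}$, and let $p\in\ell$ be the direction of the line $xy$. We claim that $E\cap\ell$ has at most two points other than $p$.

Otherwise, label three of them so that $s_1,p,s_2,s_3$ are in cyclic order on $\ell$. For $k=1,2$, let $u_k$ be the intersection of the line through $x$ of direction $s_k$ with the line through $y$ of direction $s_3$. By the cyclic order, $y=\theta u_1+(1-\theta)u_2$ with $0<\theta<1$. In barycentric coordinates with respect to $(u_1,u_2,x)$, the points $x,s_1,s_2,s_3,y$ are exactly the five columns of Lemma 5(a). By $(*)$, both $u_1$ and $u_2$ belong to $F$. This contradicts the extremality of $y$ and proves the claim.

It follows that $\ell$ contains exactly three points of $E$, and so no line contains more. Moreover, any line joining an extreme point of $F$ to another point of $F$ has one of these three directions.

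If $F$ is collinear, its direction belongs to $E$, so $|F|=2$. Then $E$ consists of two three-point lines with a common point. This is the type of $\mathsf K_4$ minus an edge, a contradiction.

Otherwise, three extreme points of $F$ form a triangle, whose sides have the three directions. Each side line already contains three points of $E$. A further point of $F$ would therefore lie, for each vertex, on the line through that vertex parallel to the opposite side. Its three barycentric coordinates would all equal 1, which is impossible. So $E$ consists of the points $e_k$ and $e_k-e_l$. This is the type of $\mathsf K_4$, a final contradiction. □

**Proof of Lemma 7.** Use the notation of the proof of Lemma 4. The long chord $e$ divides the sides into a left and a right group, each of size at least three. Choose distinct sides $s_0,s_1,s'$ on the left and $t_0,t_1,t'$ on the right. Since $4\le P\le K-1$, there is a set $T$ of $P$ sides containing $s_0,s_1,t_0,t_1$ and avoiding $s',t'$.

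Let $\mathbf B$ have the following $P$ rows: $b_{s_0t_0}$; $b_{s_0s}$ for every other left side $s\in T$; $b_{t_0t}$ for every other right side $t\in T$; and $b_{s't'}$. The first $P-1$ rows form a tree on $T$.

Give range 1 to $s_0,t_0,e$, range 2 to the other sides in $T$, range 3 to the remaining sides, and range 0 to the other chords. Give variance 1 to the sides and 0 to the chords. These parameters are admissible. The pairs of the tree have length 3, all other pairs have length at least 4, and $d(s',t')=7$.

The covariance form is Euclidean in side coordinates. Hence $b_{st}v_i=u_s-u_t$, where $u$ is the vector in the span of the rows having inner product 1 with row $i$ and 0 with the other rows.

For a row of the tree, $u$ vanishes outside $T$. Removing that row splits $T$ into two parts, on which $u$ takes values $\alpha$ and $\alpha-1$. Since $u$ has sum zero, $0<\alpha<1$. So $|u_s-u_t|\le1$ for all pairs. The other rows of $\mathbf B$ are annihilated by $v_i$, and for the remaining pairs (3) follows from $4>3$.

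For the last row, $u=(e_{s'}-e_{t'})/2$. Every other pair has $|u_s-u_t|\le1/2$, with value zero on the pairs of the tree. So (3) follows from $4>7/2$.

Thus $\mathbf B$ is sharp for these parameters. To obtain a trap, we must choose the six sides so that the other chords do not supply a private source to the first row. We do this by first contracting them.

Contracting a side of the polygon and merging the resulting parallel edges removes the corresponding leaf of $\mathscr D$. The paths between the remaining leaves are otherwise unchanged. It therefore suffices to examine the subtree of $\mathscr D$ spanned by the chosen leaves, and to label those leaves so that the path $s_0t_0$ is covered by the other rows.

Fix any three left leaves, and root their subtree at $e$. Label as $s_0,s_1$ two leaves whose paths to $e$ merge no later than either merges with the third, and label the third $s'$. Write $z$ for the point where the first two paths merge, and $z'$ for the point where the third joins them. The part of the path from $s_0$ to $z$ is covered by $b_{s_0s_1}$, and the part from $z'$ to $e$ is covered by $b_{s't'}$, but a segment between $z$ and $z'$ would be uncovered. Exchange the labels $s_1$ and $s'$. Now $b_{s_0s_1}$ covers the path from $s_0$ up to $z'$, and $b_{s't'}$ covers it from $z$ through $e$. Together they cover the whole left half. Label three right leaves in the same way.

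With this final labeling, every source in $b_{s_0t_0}$, including every chord, occurs in $b_{s_0s_1}$, $b_{t_0t_1}$ or $b_{s't'}$. So $\mathbf B$ is mixing for $\mathbf A$ itself. The verification of sharpness holds for any labeling, and by Lemma 1(b) sharpness persists for nearby positive parameters. □

**Proof of Theorem 2.** By Lemma 1, discriminacy is equivalent to the absence of a trap. For $P\le2$, the rows of a sharp matrix are elementary and, if there are two, have incomparable supports. Each row therefore has a private source. Sufficiency in cases 2–4 is given by Lemmas 3 and 4.

Conversely, let $P\ge3$ and suppose there is no trap. By Lemma 6, $\mathbf A$ has no $U_{2,4}$ or $\mathsf K_4$ minor. By (F3) and (F4), it is of type $G$ for a series–parallel network $G$, which is simple and 2-connected. If $P\ge4$, Lemma 6 also excludes a $\mathsf K_{2,3}$ minor, so $G$ is a dissected polygon by (F5). If moreover $P<K$, Lemma 7 excludes long chords. □

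**Proof of Corollaries 1 and 2.** A matrix in general position with $M>K$ is indecomposable. If $M=K+1$, its columns can be scaled to have sum zero, so it is of the type of a polygon without chords. Theorem 2 gives discriminacy for every $P$. For $P=K$, a global maximum exists, and Lemmas 1 and 4 show that it is the only local maximum for generic ranges. If $M\ge K+2$, contracting $K-2$ columns exhibits a $U_{2,4}$ minor, and Lemma 6 applies.

A simple series–parallel graph on $n=K+1$ vertices has at most $2n-3=2K-1$ edges, and a triangulated polygon attains this number. If $4\le P<K$, then $n\ge6$, and non-crossing short chords cut off disjoint pairs of sides. There are thus at most $\lfloor n/2\rfloor$ chords, and this number can be drawn. □
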